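# Lipschitz and Hölder selections in the strong domination property for vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong domination property provides, for each feasible point, an efficient solution that improves on it by a definite margin. We ask how regularly this solution can be chosen. We treat convex problems on a Hilbert space, ordered by a cone with nonempty interior, whose normalized scalarizations are uniformly strongly convex and smooth and have feasible unconstrained minimizers.

If the objective has compact derivatives and all feasible points lie within distance $r$ of the solution set, there is a choice with modulus of continuity $ct(1+\log^+(r/t))$, where $c$ depends only on the condition number. When the objective is perturbed as well, the best exponent depends on the cone. The exponent $p/2$ is attained if the order unit norm is equivalent to a $p$-uniformly smooth norm, and in general the exponent cannot exceed half the supremum of the Rademacher types of that norm. For $m$ objectives the choice is Lipschitz, and its constant with respect to the objective has the optimal order $\sqrt{\log m}$. With an active convex constraint, the best exponent in the feasible point is $1/2$, even for two objectives.

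**MSC:** 90C29; 90C31; 54C65; 46B20

**Keywords:** vector optimization problem; strong domination property; Lipschitz selection; Hölder continuity; Rademacher type

## 1 Introduction

Quantitative stability in vector optimization usually rests on a condition that controls how feasible points are improved by efficient ones. The qualitative version is the domination property [1]. Bednarczuk [2] used a rate of containment to obtain Hölder estimates, and Li and Li [3] used strong convexity. Hu and Xue [4] introduced the strong global domination property: every feasible $x$ is dominated by an efficient $x_0$ with a margin proportional to a power of $\|x-x_0\|$. From it they derived upper Hölder continuity of the solution mappings.

This property does not say how $x_0$ depends on $x$ or on the parameters, so two nearly equal points might be improved in very different ways. The closest estimate known to us is in Tanabe, Fukuda and Yamashita [5], whose continuity proof for a regularized max–min improvement gives the Hölder exponent $1/2$. For the related steepest descent direction, Svaiter [6] proved that $1/2$ is optimal, and Huang and Chen [7] obtained Lipschitz continuity under a nondegeneracy condition. Efficient sets of strongly convex problems can be parametrized regularly by weights [8, 9], but the parametrization does not indicate which solution dominates a given point. The standard Lipschitz selection theorems [10] do not apply either, since efficient sets need not be convex.

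In this paper, we show that the exponent $1/2$ can be improved, without any nondegeneracy assumption, for smooth strongly convex problems with inactive constraints.

- For a fixed problem with compact derivatives and a bounded feasible set, $x_0$ can be chosen Lipschitz in $x$ up to one logarithm. The constant does not depend on the cone, the number of objectives or the dimension (Theorem 3.1).
- Jointly in $x$ and the objective, $x_0$ can be chosen Hölder with an exponent governed by the geometry of the cone, and Lipschitz when there are finitely many objectives (Theorem 4.1).
- With respect to the objective, these bounds are sharp for the Pareto cones and for order unit norms equivalent to $L_p$ norms (Theorem 4.2).

The proof of Theorem 3.1 builds on the one-point extension arguments of Kirszbraun's theorem, in the form given by Debrunner and Flor [11] and Minty [12]. Domination introduces an error into the identity behind those arguments. We absorb it with Gaussian kernels [13] at many scales. Theorem 4.1 uses dual smoothing in the manner of Nesterov [14], with a parameter that vanishes on the solution set. The lower bound is an averaging argument on the discrete cube, in the style of Enflo [15]. The quantities $\sqrt{\log m}$ and $p/2$ have counterparts in the extension theorems of Johnson and Lindenstrauss [16] and Naor [17].

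Section 2 contains the definitions and the example with an active constraint. Section 3 treats a fixed problem, and Section 4 treats parametric problems.

## 2 Preliminaries

Let $X$ be a real Hilbert space. Let $Y\ne\{0\}$ be a real normed space ordered by a closed convex pointed cone $C$, and fix $e\in\operatorname{int}C$. The set of weights
$$B:=\{w\in Y^*:\ \langle w,c\rangle\ge0\ \text{for all }c\in C,\ \langle w,e\rangle=1\}$$
is convex, bounded and weak\* compact. A vector $z$ belongs to $C$ if and only if $\langle w,z\rangle\ge0$ for all $w\in B$. The order unit norm is $\|z\|_e:=\max_{w\in B}|\langle w,z\rangle|$. We write $Y_e:=(Y,\|\cdot\|_e)$ and denote its dual norm by $\|\cdot\|_*$. For $C=\mathbb R^m_+$ we always take $e=(1,\dots,1)$, so that $B$ is the unit simplex.

For a nonempty closed convex set $\Phi\subset X$ and $f:X\to Y$, consider
$$(\mathrm{VOP})\qquad C-\min f(x)\quad\text{subject to }x\in\Phi .$$
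Its set of efficient solutions is $S$, and $d(x):=\inf_{z\in S}\|x-z\|$. Put $f_w:=\langle w,f(\cdot)\rangle$. We use two assumptions.

**(H1)** The mapping $f$ is Fréchet differentiable, and there are $0<\sigma\le L$ such that each $f_w$, $w\in B$, is $\sigma$-strongly convex on $X$ and has an $L$-Lipschitz gradient.

**(H2)** For each $w\in B$, the minimizer $y(w)$ of $f_w$ over $X$ belongs to $\Phi$.

The condition number is $\kappa:=L/\sigma$. Assumption (H2) holds in particular when $\Phi=X$. Under (H1) we have the standard inequalities
$$\tfrac\sigma2\|x-y(w)\|^2\le f_w(x)-f_w(y(w))\le\tfrac L2\|x-y(w)\|^2,\tag{2.1}$$
$$\sigma^2\|x-y(w)\|^2\le\|\nabla f_w(x)\|^2\le 2L\big(f_w(x)-f_w(y(w))\big).\tag{2.2}$$
By separation, every weakly efficient solution minimizes some $f_w$ over $\Phi$. Such a minimizer is unique and therefore efficient. In particular, $S=\{y(w):w\in B\}$ under (H1) and (H2).

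**Definition 2.1** A mapping $R:\Phi\to S$ is a *dominating selection* with constant $h>0$ if
$$f(x)-f(R(x))-h\|x-R(x)\|^2e\in C\quad\text{for all }x\in\Phi .$$

Since $e\in\operatorname{int}C$, this says that $x_0=R(x)$ realizes the strong global domination property of order $2$ in [4, Definition 2.3]. Every dominating selection fixes the points of $S$.

**Lemma 2.1** *Assume* (H1).

(i) *There is a dominating selection $U$ with constant $\sigma/2$ such that*
$$\sigma\|U(x)-U(x')\|^2\le2\|f(x)-f(x')\|_e .$$

(ii) *If* (H2) *also holds and $f(x)-f(y)\in C$, then $\|y-z\|\le\sqrt\kappa\,\|x-z\|$ for all $z\in S$.*

*Proof* (i) We follow the argument of [5]. The function $\varphi_x(y):=\max_{w\in B}(f_w(y)-f_w(x))$ is continuous and $\sigma$-strongly convex. Its minimizer $U(x)$ over $\Phi$ is unique, hence efficient. Moreover,
$$0=\varphi_x(x)\ge\varphi_x(U(x))+\tfrac\sigma2\|x-U(x)\|^2,$$
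so $U$ is a dominating selection. Adding the quadratic growth inequalities of $\varphi_x$ and $\varphi_{x'}$, and using $|\varphi_x-\varphi_{x'}|\le\|f(x)-f(x')\|_e$, gives the estimate.

(ii) Write $z=y(w)$, and apply (2.1) to both sides of $f_w(y)-f_w(z)\le f_w(x)-f_w(z)$. □

Thus the exponent $1/2$ is always available on bounded sets. Without (H2) it cannot be improved.

**Example 2.1** Let $X=\mathbb R^3$, $C=\mathbb R^2_+$, $a_t:=(t,0,-1)$ and $f(x):=\frac12(\|x-a_0\|^2,\|x-a_1\|^2)$. For $k\ge1$, put
$$t_k:=2^{-k},\qquad r_k:=2^{-5k^2},\qquad x_k:=(r_k,z_k,t_kr_k/2),$$
where $z_k:=\sqrt{t_kr_k/8}$ for even $k$ and $z_k:=0$ for odd $k$. Let $\Phi$ be the closed convex hull of these points, and let $P$ be the metric projection onto $\Phi$. Then $S=\{P(a_t):0\le t\le1\}$.

We have $\|x_k\|^2\le t_kr_k/4$ and $\langle x_k,x_l\rangle\ge0$. Hence, for $l\ne k$,
$$\langle x_k-a_{t_k},x_l-x_k\rangle\ge t_kr_k/4+r_l(t_l/2-t_k)\ge0 .$$
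Here we used $t_l\ge2t_k$ for $l<k$ and $r_l\le r_k/4$ for $l>k$. So $x_k=P(a_{t_k})\in S$, and $0=P(a_0)\in S$ by continuity. The first coordinate is injective on $S$, because
$$\|P(a_t)-P(a_s)\|^2\le\langle a_t-a_s,P(a_t)-P(a_s)\rangle .$$

Suppose that $R:\Phi\to S$ fixes $S$ and is Hölder of order $\alpha$ with constant $H$. The image of the segment $[0,x_{k-1}]$ is connected, so it contains a point with first coordinate $r_k$. That point is $x_k$. For even $k$, this gives $z_k\le H(2r_{k-1})^\alpha$. Letting $k\to\infty$, we obtain $\alpha\le1/2$.

The next notion describes the geometry of the cone that is needed in Section 4.

**Definition 2.2** Let $1<p\le2$, $q:=p/(p-1)$ and $\Theta\ge1$. A *$(p,\Theta)$-regularizer* is a weak\* lower semicontinuous function $\psi:B\to[0,\Theta]$ that is $\Theta$-Lipschitz for $\|\cdot\|_*$ and satisfies
$$\psi((1-t)w+tv)\le(1-t)\psi(w)+t\psi(v)-t(1-t)\|v-w\|_*^q\tag{2.3}$$
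for $v,w\in B$ and $t\in[0,1]$. For every cone, we call $\psi=0$ a $(1,1)$-regularizer, with the convention that terms containing the power $q$ are then omitted.

**Remark 2.1** (i) Let $C=\mathbb R^m_+$ with $m\ge2$, and put $a:=1+1/\log(2m)$. By [18], the function $\|\cdot\|_a^2$ satisfies (2.3) with last term $(a-1)t(1-t)\|v-w\|_a^2$. Since $\|\cdot\|_a\le\|\cdot\|_1\le3\|\cdot\|_a$, the function $9\log(2m)\|\cdot\|_a^2$ is a $(2,18\log(2m))$-regularizer.

(ii) If $\dim Y=m$, John's theorem gives a Euclidean norm with $\|\cdot\|_*\le|\cdot|\le\sqrt m\,\|\cdot\|_*$. Then $|\cdot|^2$ is a $(2,2m)$-regularizer.

(iii) Suppose that $Y_e$ has an equivalent $p$-uniformly smooth norm, that is, one whose modulus of smoothness is $O(t^p)$. Its dual norm is $q$-uniformly convex. By [19], a multiple of the $q$th power of this dual norm satisfies (2.3). It is therefore a $(p,\Theta)$-regularizer for some $\Theta$.

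## 3 Almost Lipschitz continuity of dominating selections for (VOP)

In this section, we construct a selection whose modulus of continuity does not depend on the cone. We assume (H1), (H2) and the following condition.

**(H3)** Each derivative $Df(x):X\to Y$ is a compact operator, and there is $r>0$ such that $d(x)\le r$ on $\Phi$.

Compactness is automatic if $X$ or $Y$ is finite dimensional. By (2.2),
$$\sigma\|y(v)-y(w)\|\le\|Df(y(w))^*(v-w)\|.$$
Hence $y(\cdot)$ is continuous from the weak\* topology of $B$ to the norm topology, and $S$ is compact.

We compare weights by means of
$$D(v,w):=\langle v-w,\ f(y(w))-f(y(v))\rangle .$$
This is the sum of $f_v(y(w))-f_v(y(v))$ and $f_w(y(v))-f_w(y(w))$. Therefore (2.1) and (2.2) give
$$\sigma\|y(v)-y(w)\|^2\le D(v,w)\le L\|y(v)-y(w)\|^2,\qquad\|\nabla f_v(y(w))\|^2\le2LD(v,w).\tag{3.1}$$

The margin of domination will be the sup-convolution (cf. [20])
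$$\zeta(x):=\frac\sigma8\sup_{z\in X}\big(d(z)^2-2\|z-x\|^2\big).$$
Since $d(z)\le d(x)+\|z-x\|$, the supremum may be restricted to $\|z-x\|\le2d(x)$, and
$$\tfrac\sigma8d(x)^2\le\zeta(x)\le\tfrac\sigma4d(x)^2.\tag{3.2}$$
Let $\bar x=\sum_j\alpha_jx_j$ be a convex combination. Using each such $z$ as a competitor in every $\zeta(x_j)$, and expanding the squares, we obtain
$$\zeta(x)-\sum_j\alpha_j\zeta(x_j)\le\sigma d(x)\|\bar x-x\|+\frac\sigma4\sum_j\alpha_j\|x_j-x\|^2.\tag{3.3}$$
We call $w\in B$ *admissible at* $x$ if
$$f_v(y(w))\le f_v(x)-\zeta(x)\quad\text{for all }v\in B .$$
Admissible weights exist at every $x\in\Phi$, by Lemma 2.1(i) and (3.2).

For an integer $N\ge1$, put $r_i:=2^{-i}r$, $K_N:=4096\kappa^2LN^2$ and
$$\Omega_N(t):=K_N\Big(t^2+\frac1N\sum_{i=1}^Nr_i^2\big(1-\exp(-t^2/r_i^2)\big)\Big).$$
Then
$$K_Nt^2\le\Omega_N(t)\le2K_Nt^2\le\Omega_{2N}(t).\tag{3.4}$$

**Lemma 3.1** *Let $\bar x=\sum_j\alpha_jx_j$ be a finite convex combination, and suppose that $\delta_j:=\|x_j-x\|\in[2^{-N}r,r]$ for all $j$. Put $Z:=\big(\sum_j\alpha_j\Omega_N(\delta_j)^{1/2}\big)^2$. Then*
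$$\sum_j\alpha_j\Omega_N(\delta_j)-\frac12\sum_{j,k}\alpha_j\alpha_k\Omega_N(\|x_j-x_k\|)\ge K_N\|\bar x-x\|^2+\frac{Z}{64N^2}.$$

*Proof* The left side is linear in the function $\Omega_N$, and the term $t^2$ contributes exactly $\|\bar x-x\|^2$.

Fix $i$, and put $c_j:=\exp(-\delta_j^2/r_i^2)$ and $\bar c_i:=\sum_j\alpha_jc_j$. Since $\exp s\ge1+s$,
$$\exp(-\|x_j-x_k\|^2/r_i^2)\ge c_jc_k\big(1+2r_i^{-2}\langle x_j-x,x_k-x\rangle\big).$$
The sum of the right sides with coefficients $\alpha_j\alpha_k$ is at least $\bar c_i^{\,2}$. Hence the term $r_i^2(1-\exp(-t^2/r_i^2))$ contributes at least
$$r_i^2\Big(1-\bar c_i-\tfrac12(1-\bar c_i^{\,2})\Big)=\tfrac12r_i^2(1-\bar c_i)^2 .$$

For each $j$, some $r_i$ with $1\le i\le N$ lies in $[\delta_j/2,\delta_j]$. For this $i$ we have $r_i(1-\exp(-\delta_j^2/r_i^2))\ge\delta_j/4$. Thus
$$\sum_{i=1}^Nr_i(1-\bar c_i)\ge\frac14\sum_j\alpha_j\delta_j .$$
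By the Cauchy–Schwarz inequality, the exponential terms of $\Omega_N$ together contribute at least $K_N(\sum_j\alpha_j\delta_j)^2/(32N^2)$. By (3.4), this is at least $Z/(64N^2)$. □

**Lemma 3.2** *Let $x_1,\dots,x_J\in\Phi$, let $w_j$ be admissible at $x_j$, and suppose that*
$$D(w_j,w_k)\le\Omega_N(\|x_j-x_k\|)\quad\text{for all }j,k.$$
*Let $x\in\Phi$ satisfy $\delta_j:=\|x_j-x\|\ge2^{-N}r$ for all $j$. Then there is a weight $w$, admissible at $x$, such that $D(w,w_j)\le\Omega_N(\delta_j)$ for all $j$.*

*Proof* Write $y_j:=y(w_j)$, $\Omega:=\Omega_N$ and $K:=K_N$.

*Step 1: distant points.* If $w$ is admissible at $x$, Lemma 2.1(ii) and the triangle inequality give $\|y(w)-y_j\|\le\sqrt\kappa\,(\delta_j+2d(x))$. Hence, for every admissible $w$,
$$\delta_j\ge d(x)\quad\Longrightarrow\quad D(w,w_j)\le9\kappa L\delta_j^2\le\Omega(\delta_j).\tag{3.5}$$
This proves the lemma when $x\in S$. From now on, $x\notin S$.

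*Step 2: choice of $w$.* For $w\in B$, put
$$\theta(w):=\max_{v\in B}\big(f_v(y(w))-f_v(x)\big)+\zeta(x),$$
and let $M(w)$ be the set of maximizers. Let $\Sigma$ be the unit simplex of $\mathbb R^J$. To $(\alpha,w)\in\Sigma\times B$ assign all pairs $(\alpha',w')\in\Sigma\times B$ with the following properties:

- $\alpha'$ is supported on the indices that maximize $D(w,w_j)/\Omega(\delta_j)$;
- $w'=(1-\nu)\sum_j\alpha_jw_j+\nu v$, where $v\in M(w)$ and $\nu$ maximizes $\nu\theta(w)$ over $[0,1]$.

This correspondence has nonempty convex values. Its graph is closed, because $B$ is bounded and weak\* compact and $f(y(\cdot))$ is weak\*-to-norm continuous. By the Kakutani–Fan–Glicksberg theorem [21], it has a fixed point $(\alpha,w)$. Put $y:=y(w)$ and $\bar w:=\sum_j\alpha_jw_j$, so that $w=(1-\nu)\bar w+\nu v$ with $\nu$ and $v$ as above.

If $\nu=1$, then $\theta(w)\ge0$ and $w=v\in M(w)$. But then (2.1) and (3.2) give
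$$\theta(w)=f_w(y)-f_w(x)+\zeta(x)\le-\tfrac\sigma4\|x-y\|^2<0 .$$
So $\nu<1$. Therefore $\theta(w)\le0$, which means that $w$ is admissible at $x$. With $g:=\nu/(1-\nu)$, we have
$$w-\bar w=g(v-w),\qquad g\nabla f_v(y)=-\sum_j\alpha_j\nabla f_{w_j}(y).\tag{3.6}$$

*Step 3: an identity.* Suppose, for a contradiction, that
$$\beta:=\max_j\frac{D(w,w_j)}{\Omega(\delta_j)}>1 .$$
Discard the indices with $\alpha_j=0$. For the others, $D(w,w_j)=\beta\Omega(\delta_j)$, and (3.5) gives $\delta_j<d(x)\le r$. Thus Lemma 3.1 applies. Let $\bar x$ and $Z>0$ be as in that lemma, and put
$$V:=\sum_j\alpha_j\delta_j^2,\qquad a:=\sum_j\alpha_jf_w(y_j)-f_w(y),\qquad b:=\sum_j\alpha_jf_v(y_j)-f_v(y).$$
Since $\sum_j\alpha_j(\bar w-w_j)=0$, the definition of $D$ and (3.6) yield
$$\begin{aligned}\sum_j\alpha_jD(w,w_j)&=\sum_j\alpha_j\langle\bar w-w_j,f(y_j)\rangle+\Big\langle w-\bar w,\sum_j\alpha_jf(y_j)-f(y)\Big\rangle\\&=\frac12\sum_{j,k}\alpha_j\alpha_kD(w_j,w_k)+g(b-a).\end{aligned}$$
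We now use the hypothesis, Lemma 3.1 and the inequality $Z\le\sum_j\alpha_j\Omega(\delta_j)$. They give
$$g(b-a)\ge(\beta-1)Z+K\|\bar x-x\|^2+\frac Z{64N^2}\ge K\|\bar x-x\|^2+\frac{\beta Z}{64N^2}.\tag{3.7}$$
In particular, $g>0$. Hence $\theta(w)=0$, that is,
$$f_v(y)=f_v(x)-\zeta(x).\tag{3.8}$$

*Step 4: the opposite estimate.* Put $\gamma:=\|\nabla f_v(y)\|$. By (3.2), (3.8) and strong convexity,
$$\tfrac\sigma4\|x-y\|^2\ge f_v(x)-f_v(y)\ge-\gamma\|x-y\|+\tfrac\sigma2\|x-y\|^2 .$$
Thus $\sigma d(x)\le\sigma\|x-y\|\le4\gamma$, and so $\|\nabla f_v(x)\|\le(1+4\kappa)\gamma$. The admissibility of each $w_j$, together with (3.8) and (3.3), now gives
$$\begin{aligned}b&\le\sum_j\alpha_jf_v(x_j)-f_v(x)+\zeta(x)-\sum_j\alpha_j\zeta(x_j)\\&\le\big(\|\nabla f_v(x)\|+\sigma d(x)\big)\|\bar x-x\|+\big(\tfrac L2+\tfrac\sigma4\big)V\\&\le9\kappa\gamma\|\bar x-x\|+LV.\end{aligned}$$
On the other hand, (2.1), (3.1) and (3.4) give
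$$a\ge\frac1{2\kappa}\sum_j\alpha_jD(w,w_j)\ge\frac{KV}{2\kappa}\ge LV .$$
Finally, (3.6) and (3.1) imply $g\gamma\le\sqrt{2L\beta Z}$. Therefore
$$g(b-a)\le9\kappa\sqrt{2L\beta Z}\,\|\bar x-x\|\le K\|\bar x-x\|^2+\frac{81\kappa^2L}{2K}\beta Z\le K\|\bar x-x\|^2+\frac{\beta Z}{100N^2}.$$
This contradicts (3.7). Hence $\beta\le1$. □

**Theorem 3.1** *Assume* (H1)–(H3). *Then* (VOP) *has a dominating selection $R$ with constant $\sigma/(32\kappa)$ such that, for all distinct $x,x'\in\Phi$,*
$$\|R(x)-R(x')\|\le c\,\kappa^{3/2}\,\|x-x'\|\Big(1+\log^+\frac r{\|x-x'\|}\Big),\tag{3.9}$$
*where $c$ is an absolute constant. In particular, $R$ is Hölder of every order less than $1$ on bounded sets.*

*Proof* First let $E\subset\Phi$ be finite, and put $\eta_k:=2^{-2^k}r$ for $k\ge0$. Choose sets $E_0\subset E_1\subset\cdots\subset E$ such that $E_k$ is maximal among the subsets of $E$ with mutual distances at least $\eta_k$. Then $E_k=E$ for large $k$.

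We assign an admissible weight to each point of $E_0$, then to each new point of $E_1$, and so on. At level $k$ we add one point at a time by Lemma 3.2 with $N=2^k$. By (3.4), the inequalities obtained at one level remain valid at the next. Let $R(x):=y(w)$, where $w$ is the weight assigned to $x$. By (3.1) and (3.4), $R$ is Lipschitz on $E_k$ with constant $2^kc_0$, where $c_0:=91\kappa^{3/2}$.

Let $\pi_kx$ be a point of $E_k$ nearest to $x\in E$. By maximality, $\|x-\pi_kx\|<\eta_k$. Hence
$$\|R(x)-R(\pi_kx)\|\le\sum_{l\ge k}2^{l+1}c_0(\eta_l+\eta_{l+1})\le4c_0\sum_{l\ge k}2^l\eta_l\le12c_0\,2^k\eta_k .$$
Given distinct $x,x'\in E$, put $\delta:=\|x-x'\|$ and take the least $k$ with $\eta_k\le\delta$. Then $2^k\le1+2\log_2^+(r/\delta)$, and
$$\|R(x)-R(x')\|\le2^kc_0(\delta+26\eta_k)\le27c_0\,2^k\delta .$$
So (3.9) holds on $E$, with a constant independent of $E$.

For each finite $E$, consider the mappings $R\in S^\Phi$ that satisfy both (3.9) and $f(x)-f(R(x))-\zeta(x)e\in C$ on $E$. They form a nonempty closed subset of the compact space $S^\Phi$, and these subsets have the finite intersection property. Hence some $R$ has both properties on all of $\Phi$.

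By Lemma 2.1(ii), $\|x-R(x)\|\le2\sqrt\kappa\,d(x)$. Together with (3.2), this gives $\zeta(x)\ge\sigma\|x-R(x)\|^2/(32\kappa)$. □

**Remark 3.1** Theorem 4.1 below removes the logarithm whenever $Y_e$ has an equivalent $2$-uniformly smooth norm, at the price of a constant that depends on the cone. We do not know whether the logarithm in (3.9) can be removed for all cones.

## 4 Hölder continuity of dominating selections for (VOP$_\lambda$)

In this section, the objective depends on a parameter $\lambda$ in a normed space $\Lambda$:
$$(\mathrm{VOP}_\lambda)\qquad C-\min f(x,\lambda)\quad\text{subject to }x\in\Phi .$$
We denote the solution set by $S(\lambda)$ and the minimizer of $f_w(\cdot,\lambda)$ by $y(w,\lambda)$. Perturbations are measured by
$$\operatorname{dist}(\lambda,\lambda'):=\sup_{x\in\Phi,\ w\in B}\|\nabla_xf_w(x,\lambda)-\nabla_xf_w(x,\lambda')\|.$$
Assumption (H3) is not needed here.

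**Theorem 4.1** *Suppose that every $f(\cdot,\lambda)$ satisfies* (H1) *and* (H2) *with the same $\sigma$ and $L$, and that $B$ has a $(p,\Theta)$-regularizer, where $1\le p\le2$. Then there are dominating selections $R(\cdot,\lambda):\Phi\to S(\lambda)$, with constant $\sigma/4$, such that*
$$\|R(x,\lambda)-R(x',\lambda')\|\le2\rho+5\,\Theta^{(p-1)/2}\,\ell^{\,1-p/2}\rho^{\,p/2},\tag{4.1}$$
*where*
$$\rho:=\kappa\|x-x'\|+\frac{\operatorname{dist}(\lambda,\lambda')}\sigma,\qquad\ell:=\sqrt\kappa\,\max\{d(x,S(\lambda)),\,d(x',S(\lambda'))\}.$$
*For $p=2$, the right side of* (4.1) *is at most $7\sqrt\Theta\,\rho$. In particular, the bound is $O(\sqrt{\log m})\,\rho$ for $C=\mathbb R^m_+$ with $m\ge2$, and $O(\sqrt m)\,\rho$ for any cone when $\dim Y=m$.*

*Proof* *Step 1: construction.* Fix $(x,\lambda)$ and suppress $\lambda$. The function
$$G(w):=f_w(x)-f_w(y(w))=\sup_{z\in X}\langle w,f(x)-f(z)\rangle$$
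is nonnegative, convex and weak\* lower semicontinuous on $B$. Put $u:=\min_BG$ and $\tau:=u/(2\Theta)$. Let $\psi$ be the regularizer, choose a minimizer $w$ of $G+\tau\psi$, and define $R(x,\lambda):=y:=y(w)$.

For $v\in B$ and $w_t:=(1-t)w+tv$, we have
$$G(w_t)\le(1-t)G(w)+t\langle v,f(x)-f(y(w_t))\rangle .$$
Also $\sigma\|y(w_t)-y\|\le t\|\nabla f_v(y)\|$ by (2.2). We combine the minimality of $w$ with (2.3), divide by $t$ and let $t\downarrow0$. This gives
$$\langle v-w,f(x)-f(y)\rangle+\tau(\psi(v)-\psi(w))\ge\tau\|v-w\|_*^q.\tag{4.2}$$
It follows that
$$f_v(x)-f_v(y)\ge G(w)-\tfrac u2\ge\tfrac12G(w)\ge\tfrac\sigma4\|x-y\|^2\quad\text{for all }v\in B .$$
So $R(\cdot,\lambda)$ is a dominating selection. Minimality also gives $G(w)\le3u/2$, and therefore
$$\sigma\|x-y\|^2\le3u.\tag{4.3}$$

*Step 2: variation of $u$.* Let $G',u',\tau',w',y'$ be the corresponding objects for $(x',\lambda')$. Put
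$$\xi:=\|x-x'\|,\qquad\epsilon:=\operatorname{dist}(\lambda,\lambda'),\qquad s:=\sqrt{(u+u')/\sigma}.$$
We may assume that $\epsilon<\infty$. Note that $\sigma\rho=L\xi+\epsilon$, and that $s\le\ell$ by (2.1).

For fixed $v$ and $\lambda$, the function $x\mapsto\sqrt{G(v)}$ is $\sqrt{L/2}$-Lipschitz, by (2.2). Let $\tilde G$ correspond to $(x',\lambda)$. Testing the supremum that defines $\tilde G(v)$ with $z=y(v,\lambda')$, we get
$$G'(v)\le\tilde G(v)+\epsilon\|x'-y(v,\lambda')\|\le\tilde G(v)+\epsilon\sqrt{2G'(v)/\sigma}.$$
Hence $\sqrt{G'(v)}\le\sqrt{G(v)}+\sqrt{L/2}\,\xi+\sqrt{2/\sigma}\,\epsilon$. We take minima over $v$ and then exchange the two problems. Since $\sqrt u+\sqrt{u'}\le\sqrt{2\sigma}\,s$, this yields
$$|u-u'|\le\sqrt{2\sigma}\,s\big(\sqrt{L/2}\,\xi+\sqrt{2/\sigma}\,\epsilon\big)\le2\sigma\rho s.\tag{4.4}$$

*Step 3: variation of $y$.* Put
$$t:=\|w'-w\|_*\le2,\qquad\Delta:=\|y-y'\|,\qquad H:=\langle w'-w,f(\cdot,\lambda)\rangle .$$
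Add (4.2) with $v=w'$ to its primed version with $v=w$. In the primed version, replacing $f(\cdot,\lambda')$ by $f(\cdot,\lambda)$ costs at most $t\epsilon\|x'-y'\|$. Thus
$$(\tau+\tau')t^q\le[H(y')-H(y)]+[H(x)-H(x')]+t\epsilon\|x'-y'\|+\tfrac t2|u-u'|.\tag{4.5}$$

We have $\nabla_xf_w(y,\lambda)=0$ and $\|\nabla_xf_{w'}(y',\lambda)\|\le\epsilon$. So strong convexity gives
$$H(y')-H(y)\le\epsilon\Delta-\sigma\Delta^2 .$$
The same two facts give $\|\nabla H(y')\|\le\epsilon+L\Delta$. By (H1), the derivative of $f(\cdot,\lambda):X\to Y_e$ is $L$-Lipschitz, so $\nabla H$ is $tL$-Lipschitz. Hence
$$H(x)-H(x')\le\xi\big(\epsilon+L\Delta+tL\|x'-y'\|\big)+L\xi^2 .$$
We insert these bounds, (4.3) and (4.4) into (4.5), and divide by $\sigma$. Since $\xi\le\rho$ and $1+\sqrt3<3$, we obtain
$$\Delta^2\le\rho\Delta+\rho^2+\Big(3\rho st-\frac{s^2t^q}{2\Theta}\Big).$$

For $p>1$, the bracket can be positive only if $s>0$ and $t\le(6\Theta\rho/s)^{p-1}$. For $p=1$, it is at most $6\rho s$. In both cases it is at most $18\Theta^{p-1}\rho^ps^{2-p}$. Solving the quadratic inequality for $\Delta$ gives (4.1). The last assertions follow from Remark 2.1. □

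To show that the dependence on the cone is necessary, we use a single family of quadratic problems. Let $\Phi=X=\ell_2$, with coordinates $x^0,x^1,\dots$. Let $\Lambda$ be the space of bounded finite rank operators from $X$ to $Y_e$, with the operator norm, and put
$$f(x,\lambda):=\tfrac12\|x\|^2e-\lambda x.\tag{4.6}$$
Here $\sigma=L=1$, $y(w,\lambda)=\lambda^*w$ and $\operatorname{dist}(\lambda,\lambda')=\|\lambda-\lambda'\|$. The lower bounds require only ordinary domination of the single point $x=0$.

**Theorem 4.2** *For problem* (4.6), *let $\Lambda_0:=\{\lambda\in\Lambda:\|\lambda\|\le26\}$. Let $R:\Lambda_0\to X$ satisfy $R(\lambda)\in S(\lambda)$ and $f(0,\lambda)-f(R(\lambda),\lambda)\in C$ for all $\lambda\in\Lambda_0$.*

(i) *If $C=\mathbb R^m_+$ with $m\ge2$, the Lipschitz constant of $R$ is at least $\sqrt{\lfloor\log_2m\rfloor}/12$.*

(ii) *If $C=\{(t,z)\in\mathbb R\times\mathbb R^{m-1}:t\ge\|z\|_1\}$ with $m\ge2$, and $e=(1,0)$, it is at least $\sqrt{m-1}/12$.*

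(iii) *If $Y$ is infinite dimensional and $p$ is the supremum of the Rademacher types of $Y_e$, then $R$ is not Hölder of any order greater than $p/2$.*

*Proof* Put $M(z):=\max_{w\in B}\langle w,z\rangle$. For $z_1,\dots,z_n\in Y$ and $\varepsilon\in\{-1,1\}^n$, write $z_\varepsilon:=\sum_i\varepsilon_iz_i$, and let $\mathbb E$ denote the average over $\varepsilon$. Suppose that positive numbers $\eta,a,b$ satisfy
$$\max_i\|z_i\|_e\le\eta,\qquad\mathbb E\,M(z_\varepsilon)\ge a,\qquad\max_{w\in B}\sum_i\langle w,z_i\rangle^2\le b^2 .$$
Define
$$\lambda_\varepsilon x:=x^0\Big(e+\frac3a\big(M(z_\varepsilon)e-z_\varepsilon\big)\Big)+\frac1b\sum_{i=1}^nx^iz_i .$$
Then $\|\lambda_\varepsilon\|\le2+6b\sqrt n/a$, which will be at most $26$ in each application. We claim that there are $\varepsilon,\varepsilon'$, differing in one coordinate, with
$$\|\lambda_\varepsilon-\lambda_{\varepsilon'}\|\le\frac{12\eta}a,\qquad\|R(\lambda_\varepsilon)-R(\lambda_{\varepsilon'})\|\ge\frac a{bn}.\tag{4.7}$$

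The first inequality holds for all such pairs, since $\|z_\varepsilon-z_{\varepsilon'}\|_e\le2\eta$. For the second, write $R(\lambda_\varepsilon)=\lambda_\varepsilon^*w$, and let $v\in B$ attain $M(z_\varepsilon)$. The vector $\lambda_\varepsilon^*v$ has zeroth coordinate $1$ and norm at most $\sqrt2$. Domination, tested with $v$, says that
$$\|\lambda_\varepsilon^*w-\lambda_\varepsilon^*v\|\le\|\lambda_\varepsilon^*v\|\le\sqrt2 .$$
Comparing zeroth coordinates, we get $M(z_\varepsilon)-\langle w,z_\varepsilon\rangle\le a\sqrt2/3\le a/2$. Hence
$$b\sum_{i=1}^n\varepsilon_iR(\lambda_\varepsilon)^i=\langle w,z_\varepsilon\rangle\ge M(z_\varepsilon)-\frac a2 .$$
Let $\varepsilon^{(i)}$ be obtained from $\varepsilon$ by changing the $i$th sign. Averaging gives
$$\frac b2\sum_{i=1}^n\mathbb E\,\varepsilon_i\big(R(\lambda_\varepsilon)^i-R(\lambda_{\varepsilon^{(i)}})^i\big)\ge\frac a2,$$
which proves (4.7).

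(i) Let $n:=\lfloor\log_2m\rfloor$. Take as $z_1,\dots,z_n$ the columns of an $m\times n$ sign matrix whose rows include all of $\{-1,1\}^n$. Then $\eta=1$, $a=n$ and $b=\sqrt n$ are valid choices, and (4.7) gives the bound $\sqrt n/12$.

(ii) Here $B=\{1\}\times[-1,1]^{m-1}$. Let $n:=m-1$, and take as $z_i$ the last $n$ unit vectors. The same values of $\eta$, $a$ and $b$ apply.

(iii) Fix $w_0\in B$. The hyperplane $Y_0:=\ker w_0$ has the same types as $Y_e$. The Maurey–Pisier theorem [22] states that an infinite dimensional Banach space whose supremum of types is $p$ contains almost isometric copies of $\ell_p^n$ for all $n$. Applying it to the completion of $Y_0$ and using density, we find $z_1,\dots,z_n\in Y_0$ with
$$\|t\|_p\le\Big\|\sum_it_iz_i\Big\|_e\le2\|t\|_p\quad\text{for all }t\in\mathbb R^n .$$
On $Y_0$ we have $M\ge0$, and so $M(z)+M(-z)\ge\|z\|_e$. We may therefore take $\eta=2$, $a=n^{1/p}/2$ and $b=2n^{1/p-1/2}$. By (4.7), there are two parameters at distance at most $48n^{-1/p}$ whose images are at distance at least $n^{-1/2}/4$. Letting $n\to\infty$ completes the proof. □

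**Remark 4.1** Suppose that $Y_e$ is isomorphic to an infinite dimensional space $L_p$ with $1\le p<\infty$. This is the case for the cone $\{(t,z):t\ge\|z\|_p\}$ in $\mathbb R\times\ell_p$. By Remark 2.1(iii) and Theorems 4.1 and 4.2, the best Hölder exponent with respect to the objective is then exactly $\min\{p,2\}/2$, and it is attained.

For the positive cone of $\ell_\infty$ or of $C[0,1]$, this exponent is exactly $1/2$. Nevertheless, Theorem 3.1 applies to each fixed problem (4.6) on any closed ball containing $S(\lambda)$, and it gives every exponent below $1$ with respect to $x$. For these cones, the dominating solution can therefore be made much more stable in the point to be improved than in the objective.

## References

1. Luc, DT: Theory of Vector Optimization. Springer, Berlin (1989)
2. Bednarczuk, EM: Upper Hölder continuity of minimal points. J. Convex Anal. **9**, 327-338 (2002)
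3. Li, XB, Li, SJ: Hölder continuity of perturbed solution set for convex optimization problems. Appl. Math. Comput. **232**, 908-918 (2014)
4. Hu, XF, Xue, XW: Upper Hölder continuity of parametric vector optimization problems. J. Inequal. Appl. **2016**, 314 (2016)
5. Tanabe, H, Fukuda, EH, Yamashita, N: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333
6. Svaiter, BF: Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402
7. Huang, C, Chen, L: Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412
8. Hamada, N, Hayano, K, Ichiki, S, Kabata, Y, Teramoto, H: Topology of Pareto sets of strongly convex problems. arXiv:1904.03615
9. Roy, A, So, G, Ma, YA: Optimization on Pareto sets: on a theory of multi-objective optimization. arXiv:2308.02145
10. Aubin, JP, Frankowska, H: Set-Valued Analysis. Birkhäuser, Boston (1990)
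11. Debrunner, H, Flor, P: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445-447 (1964)
12. Minty, GJ: On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions. Bull. Am. Math. Soc. **76**, 334-339 (1970)
13. Schoenberg, IJ: Metric spaces and positive definite functions. Trans. Am. Math. Soc. **44**, 522-536 (1938)
14. Nesterov, Y: Smooth minimization of non-smooth functions. Math. Program. **103**, 127-152 (2005)
15. Enflo, P: On the nonexistence of uniform homeomorphisms between $L_p$-spaces. Ark. Mat. **8**, 103-105 (1969)
16. Johnson, WB, Lindenstrauss, J: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26**, 189-206 (1984)
17. Naor, A: A phase transition phenomenon between the isometric and isomorphic extension problems for Hölder functions between $L_p$ spaces. Mathematika **48**, 253-271 (2001)
18. Ball, K, Carlen, EA, Lieb, EH: Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math. **115**, 463-482 (1994)
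19. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
20. Lasry, JM, Lions, PL: A remark on regularization in Hilbert spaces. Isr. J. Math. **55**, 257-266 (1986)
21. Glicksberg, IL: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Am. Math. Soc. **3**, 170-174 (1952)
22. Maurey, B, Pisier, G: Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Stud. Math. **58**, 45-90 (1976)
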